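\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathpazo,enumerate,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\emph{#1.} }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{\boldmath #1}\ }

\begin{document}

\title{The price of Nash implementation in a random many-to-one matching market}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When only workers play strategically, the firm-optimal stable rule Nash implements the stable correspondence, but it is the worst stable rule for workers who report sincerely. We determine how far it can be improved in balanced random markets with $n$ responsive firms, a fixed common quota $q$, and independent, uniform, complete preferences. Every stable rule that implements the stable correspondence at all profiles has an expected average rank for workers that exceeds that of the worker-optimal stable matching by at least $(\ln\ln n-\ln q)/q-o(1)$. With high probability, it can also be manipulated by a share of at least $(1-o(1))\ln\ln n/\ln n$ of the workers. One polynomial-time rule attains both bounds. For $q=1$ its expected average rank is $\ln n+\ln\ln n+\gamma+o(1)$, against about $n/\ln n$ for the firm-optimal rule.
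\end{abstract}

\section{Introduction}

This paper concerns many-to-one matching markets in which the choice functions of the firms are public and the workers report their preferences to a clearinghouse. A stable rule selects a matching that is stable for the reports. Since workers may lie, the clearinghouse would also like the Nash equilibrium outcomes to be exactly the matchings that are stable for the true preferences. We call a stable rule \emph{implementing} if it has this property whatever the true preferences are.

Juarez, Manasero and Oviedo (2023) prove that the firm-optimal stable rule is implementing when choice functions are substitutable and obey the law of aggregate demand. This rule, however, gives each sincere worker her worst stable partner. In a uniformly random one-to-one market with $n$ agents on each side, the workers' average rank is about $n/\ln n$, and almost all of them can gain by lying (Pittel, 1989; Knuth, Motwani and Pittel, 1990). Under the worker-optimal stable rule the average rank is about $\ln n$ and no worker can gain by lying, but that rule is not implementing in general.

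All implementing rules have the same equilibrium outcomes. They differ in how they treat sincere reports, and in how many workers they invite to lie. We ask how far the firm-optimal rule can be improved in these two respects without losing implementation.

We answer the question for uniformly random markets with $n$ responsive firms of fixed quota $q$ and $qn$ workers. For $q=1$ the answer is as follows, where $\gamma$ is Euler's constant.

\begin{center}
\begin{tabular}{lcc}
\hline
Stable rule & Expected average rank & Share who can manipulate\\
\hline
Worker-optimal & $\ln n+\gamma+o(1)$ & $0$\\
\textbf{Best implementing} & $\ln n+\ln\ln n+\gamma+o(1)$ & $\sim\ln\ln n/\ln n$\\
Firm-optimal & $\sim n/\ln n$ & $1-o(1)$\\
\hline
\end{tabular}
\end{center}

Our contribution is the middle row, together with its version for every fixed $q$ and a limit law. It consists of a lower bound for all implementing rules and an explicit rule that attains it. Responsive choice functions are substitutable and obey the law of aggregate demand, so the lower bound applies to any stable rule that could replace the firm-optimal one in the theorem of Juarez et al.\ (2023).

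The formula has a simple reading. The total rank of the worker-optimal stable matching is essentially the time needed to collect $q$ complete sets of $n$ coupons. We show that Nash implementation costs one more complete set.

The study of these games goes back to Roth (1984) and Gale and Sotomayor (1985) for marriage markets; see Sotomayor (2008) for responsive firms. Haeringer and Klijn (2009) show that the worker-optimal rule is implementing exactly when priorities are acyclic. These papers decide whether particular rules are implementing, whereas we optimize over all implementing rules. Our strategic arguments use two known ideas. Under a stable rule, a worker who can obtain a firm can do so by listing it alone (see P\'apai, 2026). The firms she can obtain can be read from the firm-optimal stable matching of the market without her (Gonczarowski, Heffetz and Thomas, 2025).

The link between deferred acceptance and coupon collecting is due to Wilson (1972) and Knuth (1976); see Ortega (2026) for fixed quotas. We use the rejection chain of Knuth et al.\ (1990), and we extract rotations (Irving and Leather, 1986) from it in the manner of Gusfield (1987) and Ashlagi, Kanoria and Leshno (2017). The last paper shows that removing one agent greatly helps her side of the market, which is the intuition behind our rule. In related work, Kupfer (2026) computes the effect of one optimally strategic agent on average ranks, and Ortega, Ziegler, Arribillaga and Zhao (2026) count the underdemanded firms at the worker-optimal matching. Our problem requires control of the withdrawals of all workers at once, and of all stable matchings with an underdemanded firm.

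Section~\ref{model} sets out the model and the classical facts we use. Section~\ref{results} contains the results: first the new rule, then a constraint on every implementing rule, and then the sharp bounds. Section~\ref{conclusion} discusses their scope.

\section{Model and preliminaries}\label{model}

There are finite sets $W$ of \emph{workers} and $F$ of \emph{firms}. Each worker $w$ has a strict preference $P_w$ over $F\cup\{\emptyset\}$, with weak version $R_w$. Her \textbf{list} consists of the firms she prefers to $\emptyset$. The set of all preference profiles is $\mathcal P$. Given $P\in\mathcal P$, we write $P^w$ for the profile in which the list of $w$ is replaced by the empty list.

Firms are \textbf{responsive} and find every worker acceptable. Firm $f$ has a quota $q_f\geq1$ and gives the workers distinct \textbf{scores} $x_{fw}\in(0,1)$, where \emph{lower scores are better}. Its choice $C_f(S)$ consists of the $\min\{q_f,|S|\}$ best workers in $S$. The profile $C$ is public, and we omit it from the notation.

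\begin{definition}
A \textbf{matching} $\mu$ assigns to each worker $w$ an element $\mu(w)\in F\cup\{\emptyset\}$, so that the set $\mu(f)$ of workers assigned to $f$ has at most $q_f$ members. The \textbf{cutoff} $c_f(\mu)$ is the largest score in $\mu(f)$ if $|\mu(f)|=q_f$, and is $1$ otherwise.
\end{definition}

A pair $(f,w)$ \textbf{blocks} $\mu$ if $fP_w\mu(w)$ and $x_{fw}<c_f(\mu)$. A matching is \textbf{stable} if $\mu(w)R_w\emptyset$ for all $w$ and no pair blocks it. The set $S(P)$ of stable matchings has a best element $\mu_W(P)$ and a worst element $\mu_F(P)$ for the workers. The first is computed by the worker-proposing deferred acceptance (DA) algorithm, and the second is firm-optimal (Gale and Shapley, 1962).

Let $A_f(\mu)=\{w: fR_w\mu(w)\}$. If $\mu$ is stable, then $\mu(f)=C_f(A_f(\mu))$, and $\mu(w)$ is the favorite of $w$ among $\emptyset$ and the firms with $x_{fw}\le c_f(\mu)$. Hence, for $\mu,\mu'\in S(P)$, all workers weakly prefer $\mu$ to $\mu'$ if and only if $c(\mu)\ge c(\mu')$ coordinatewise.

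We use four classical facts (see Roth and Sotomayor, 1990, Chapter 5).
\begin{enumerate}
\item[(F1)] Each agent has the same number of partners in all matchings of $S(P)$.
\item[(F2)] If $\mu,\mu'\in S(P)$, giving each worker the worse of her two partners defines a matching $\mu\wedge\mu'\in S(P)$, and $c_f(\mu\wedge\mu')=\min\{c_f(\mu),c_f(\mu')\}$.
\item[(F3)] The withdrawal of a worker weakly harms all firms: $c(\mu_F(P))\le c(\mu_F(P^w))$ (Crawford, 1991).
\item[(F4)] No worker can gain by misreporting to the rule $\mu_W$ (Dubins and Freedman, 1981).
\end{enumerate}

\section{Nash Implementation and its Price}\label{results}

\subsection{The leave-one-out rule}

A \textbf{stable rule} is a function $\psi$ on $\mathcal P$ with $\psi(P)\in S(P)$ for all $P$. In the \textbf{game} $(\psi,P)$, each worker reports a preference and evaluates the outcome by $P_w$. A profile of reports is a \textbf{Nash equilibrium} if no worker obtains a better outcome by changing her own report.

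\begin{definition}\label{impl}
A stable rule $\psi$ is \textbf{implementing} if, for every $P\in\mathcal P$,
\begin{enumerate}[(i)]
\item every Nash equilibrium outcome of $(\psi,P)$ belongs to $S(P)$, and
\item every matching in $S(P)$ is a Nash equilibrium outcome of $(\psi,P)$.
\end{enumerate}
\end{definition}

Our rule guarantees each firm the cutoff it would have under the firm-optimal rule if any one worker withdrew. Subject to this guarantee, it favors the workers.

\begin{definition}
Let $\theta_f(P)=\min_{w\in W}c_f(\mu_F(P^w))$. Let $\widetilde P$ be obtained from $P$ by deleting $f$ from the list of $v$ whenever $x_{fv}>\theta_f(P)$. The \textbf{leave-one-out rule} is $\psi^*(P)=\mu_W(\widetilde P)$.
\end{definition}

The rule depends on the scores only through the firms' rankings, and it takes $|W|+1$ runs of deferred acceptance.

\begin{theorem}\label{rule}
In the responsive market of Section~\ref{model}, $\psi^*(P)$ is the workers' best matching in $\{\mu\in S(P):c(\mu)\le\theta(P)\}$, and $\psi^*$ is implementing.
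\end{theorem}

\begin{proof}
Every $\mu\in S(P)$ with $c(\mu)\le\theta(P)$ is stable at $\widetilde P$. By (F3), $\mu_F(P)$ is one of them. Conversely, let $\mu\in S(\widetilde P)$. A firm with $\theta_f(P)<1$ fills its quota at $\mu_F(P)$, and so at $\mu$ by (F1). Thus $c(\mu)\le\theta(P)$, no deleted pair blocks $\mu$, and $\mu\in S(P)$. This proves the first assertion. We now check Definition~\ref{impl}.

\step{(i)} Let $P'$ be an equilibrium of $(\psi^*,P)$ with outcome $\mu$. Each worker can report the empty list, so $\mu(w)R_w\emptyset$. Suppose that $(f,w)$ blocks $\mu$ at $P$. Then $x_{fw}<c_f(\mu)\le c_f(\mu_F((P')^w))$. Let $\eta$ be the outcome when $w$ lists only $f$. If $\eta(w)=\emptyset$, then $\eta\in S((P')^w)$, so $c_f(\eta)\ge c_f(\mu_F((P')^w))>x_{fw}$. Then $(f,w)$ blocks $\eta$ at the reported profile, which is impossible. Hence $\eta(w)=f$ and the deviation is profitable, a contradiction.

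\step{(ii)} Let $\mu\in S(P)$, and let each worker list only her partner at $\mu$, if she has one. The only stable matching for these reports is $\mu$. Suppose that $w$ deviates and obtains a firm $fP_w\mu(w)$. As $\mu\in S(P)$, the set $\mu(f)$ consists of $q_f$ workers better than $w$. One of them is now unmatched and blocks with $f$, contradicting the stability of $\psi^*$.
\end{proof}

\subsection{A constraint on every implementing rule}

A stable matching that assigns $w$ to $f$ remains stable when $w$ lists only $f$. By (F1), we obtain:
\begin{enumerate}
\item[(F5)] If a stable rule gives $f$ to $w$ for some report against $P_{-w}$, then every stable matching gives her $f$ when she lists only $f$ against $P_{-w}$.
\end{enumerate}
So the outcomes that $w$ can obtain against $P_{-w}$ are the same for all stable rules, and by (F4) the best of them is $\mu_W(P)(w)$. Therefore the \textbf{share of workers who can manipulate} a stable rule $\psi$ at $P$ is $m(\psi(P))$, where
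\[
m(\mu)=\frac{|\{w:\mu(w)\ne\mu_W(P)(w)\}|}{|W|}.
\]

\begin{lemma}\label{constraint}
Let $\psi$ be implementing and let $\eta\in S(P^w)$. If $c_g(\eta)<x_{gw}$, then $c_g(\psi(P))<x_{gw}$.
\end{lemma}

\begin{proof}
The matching $\eta$ remains stable when $w$ lists only $g$, and it leaves her unmatched. By (F5), no report against $P_{-w}$ gives her $g$. In particular, $\mu=\psi(P)$ has $\mu(w)\ne g$. Consider a true profile $P^\circ$ in which each $v\ne w$ ranks $\mu(v)$ first, while $w$ ranks $g$ first and $\mu(w)$ second. Then $P$ is an equilibrium of $(\psi,P^\circ)$, so $\mu\in S(P^\circ)$. Since $w$ prefers $g$ to $\mu(w)$ at $P^\circ$, we get $c_g(\mu)<x_{gw}$.
\end{proof}

At some profiles this constraint rules out any improvement, at a large cost.

\begin{example}\upshape
Let $k\ge2$ and let all quotas be one. The firms are $f_1,\dots,f_k,f^\circ$ and the workers are $w_1,\dots,w_k,w^\circ$, with indices modulo $k$. All lists are complete. Worker $w_i$ ranks $f_i$ first, $f_{i+1}$ next to last, and $f^\circ$ last. Worker $w^\circ$ ranks $f^\circ$ first. Firm $f_{i+1}$ ranks $w_i$ first and $w^\circ$ second.

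Here $\mu_W(P)$ gives every worker her first choice. But the pairs $(f_{i+1},w_i)$ form a stable matching at $P^{w^\circ}$. By Lemma~\ref{constraint}, every implementing rule gives each $f_{i+1}$ a worker better than $w^\circ$. So each $w_i$ receives her next-to-last choice.
\end{example}

A market is \textbf{balanced} if there are $n$ firms of quota $q$, there are $qn$ workers, and all lists in $P$ are complete. Its stable matchings fill every position. Following Tang and Yu (2014), a firm $f$ is \textbf{underdemanded} at $\mu$ if $A_f(\mu)=\mu(f)$. Let $U(P)$ be the set of stable matchings with an underdemanded firm.

\begin{lemma}\label{under}
Let the market be balanced.
\begin{enumerate}[(a)]
\item If $f$ is underdemanded at $\lambda\in S(P)$ and $w\in\lambda(f)$, then unmatching $w$ gives a matching in $S(P^w)$ with the same cutoff as $\lambda$ at every $g\ne f$.
\item For every firm $g$, $c_g(\psi^*(P))=\min_{\lambda\in U(P)}c_g(\lambda)$.
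\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because no other worker wants the vacated position.

For (b), let $\lambda\in U(P)$ have the underdemanded firm $f$. By (a), $c_g(\psi^*(P))\le\theta_g(P)\le c_g(\lambda)$ for $g\ne f$. Also $\mu_W(P)(f)\subseteq A_f(\lambda)=\lambda(f)$, so $c_f(\lambda)=c_f(\mu_W(P))\ge c_f(\psi^*(P))$. This gives one inequality.

For the other, fix $w$ and let $\eta=\mu_F(P^w)$. All workers other than $w$ are matched at $\eta$. So there is exactly one vacancy, at some firm $f$, and none of these workers prefers $f$ to her partner. Resume DA from $\eta$, as in Blum, Roth and Rothblum (1997): $w$ applies from the top of her list, and each rejected worker continues down her own. Nobody can exhaust her list without reaching $f$, so the process ends with the first application to $f$.

The resulting matching $\lambda$ has $c(\lambda)\le c(\eta)$, and $f$ is underdemanded at it. If a worker $v$ prefers $g$ to $\lambda(v)$, then either $g$ rejected her, or $v\neq w$ and $gP_v\eta(v)$. In both cases $x_{gv}>c_g(\lambda)$. Thus $\lambda\in U(P)$. As $w$ was arbitrary, the meet of all matchings in $U(P)$ has cutoffs at most $\theta(P)$. By (F2) and Theorem~\ref{rule}, they are at most $c(\psi^*(P))$.
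\end{proof}

We also need a standard property of rotations, which we prove in the form used below. For a stable matching $\lambda$ of a balanced market, let $v_\lambda(g)$ be the worst worker in $\lambda(g)$. Write $g\to g'$ if $g'$ is the first firm after $g$ on the list of $v=v_\lambda(g)$ with $x_{g'v}<c_{g'}(\lambda)$. A \textbf{rotation} is a cycle of such arrows. To \textbf{eliminate} it, move $v_\lambda(g)$ to $g'$ for each of its arrows $g\to g'$.

\begin{lemma}\label{rotation}
Eliminating a rotation from $\lambda$ gives a stable matching $\lambda'$ whose cutoffs are strictly lower on the rotation and unchanged elsewhere. If $\mu\in S(P)$ has $c_g(\mu)<c_g(\lambda)$ at some firm $g$ of the rotation, then $c_g(\mu)\le c_g(\lambda')$ at all of its firms.
\end{lemma}

\begin{proof}
Each firm of the rotation exchanges its worst worker for a better one. If $v$ prefers $g$ to $\lambda'(v)$, then either $x_{gv}>c_g(\lambda)$, or $v$ has just left $g$ and $x_{gv}=c_g(\lambda)>c_g(\lambda')$. So $\lambda'$ is stable.

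For the last assertion, (F2) lets us replace $\mu$ by $\mu\wedge\lambda$, so assume $c(\mu)\le c(\lambda)$. Let $g\to g'$ be an arrow of the rotation with $c_g(\mu)<c_g(\lambda)$. Then $v_\lambda(g)$ misses the $\mu$-cutoff of every firm she prefers to $g'$, so she belongs to $A_{g'}(\mu)$. So do all members of $\lambda(g')$. Hence $\lambda'(g')\subseteq A_{g'}(\mu)$, and $c_{g'}(\mu)\le c_{g'}(\lambda')<c_{g'}(\lambda)$. Now continue around the cycle.
\end{proof}

\subsection{The random market}

The \textbf{random market} is the balanced market in which the scores are uniform on $(0,1)$ and the lists are uniform orderings of $F$, all independently. The \textbf{rank} of a worker at $\mu$ is the position of $\mu(w)$ on her list, and $r(\mu)$ is the workers' average rank. Let
\[
r_{\min}=\min_\psi r(\psi(P)),\qquad m_{\min}=\min_\psi m(\psi(P)),
\]
where $\psi$ ranges over the implementing rules for the realized choice functions. These are lower bounds for every implementing rule, realization by realization.

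We fix $q$ and let $n\to\infty$. The notation $\Ot(\cdot)$ hides a constant and a fixed power of $\ln n$. Let $\tau_j$ be the number of independent uniform draws from $n$ objects needed to see each one $j$ times. For fixed $j$ and real $y$, Newman and Shepp (1960) and Erd\H{o}s and R\'enyi (1961) give
\begin{gather}
\E\tau_j/n=\ln n+(j-1)\ln\ln n+\gamma-\ln (j-1)!+o(1),\label{mean}\\
\Pr\big(\tau_j/n\le\ln n+(j-1)\ln\ln n+y\big)\to\exp\big(-e^{-y}/(j-1)!\big).\label{law}
\end{gather}

\begin{theorem}\label{main}
Consider the random market with fixed $q\ge1$. The following hold both for $(r,m)=(r_{\min},m_{\min})$ and for $(r,m)=\big(r(\psi^*(P)),m(\psi^*(P))\big)$.
\begin{enumerate}[(i)]
\item $q\,\E r=\ln n+q\ln\ln n+\gamma-\ln q!+o(1)$, and
\[
\E r-\E\, r(\mu_W(P))=\frac{\ln\ln n-\ln q}{q}+o(1).
\]
\item $\Pr(qr\le\ln n+q\ln\ln n+y)\to\exp(-e^{-y}/q!)$ for every real $y$.
\item $m\ln n/\ln\ln n\to1$ in probability.
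\end{enumerate}
Moreover, the maximum over implementing rules $\psi$ of the number of workers who strictly prefer $\psi(P)$ to $\psi^*(P)$ has expectation $\Ot(n^{5/6})$.
\end{theorem}

\begin{proof}
Write $\nu=\psi^*(P)$ and $\mu_W=\mu_W(P)$. In parts (1) to (4) we construct a stable matching $\lambda$ whose total rank is close to $\tau_{q+1}$. Part (5) shows that $\nu$ is almost as good as $\lambda$, and part (6) shows that no implementing rule is much better.

An event is \textbf{negligible} if its probability is $O(n^{-b})$ for every $b$. All quantities whose expectations we take have polynomially bounded second moments, so negligible events do not affect our estimates.

\step{(1) Generating the market.}
Let $(G_t,Y_t)$, $t\ge1$, be independent and uniform on $F\times(0,1)$. We say that step $t$ \textbf{draws} the firm $G_t$ and gives it the \textbf{mark} $Y_t$. Let $\sigma=\tau_q$ and $\tau=\tau_{q+1}$ for these draws. Note that $\sigma<\tau$.

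Fix a firm $h$. We run DA one application at a time, revealing the market as we go. At step $t$, the first free worker $v$ in a fixed order makes the draw. If she has drawn $G_t$ before, the step is \textbf{void} and nothing happens. Otherwise $G_t$ becomes the next firm on her list, her score there is $Y_t$, and she applies to it. The firm holds its best applicants up to its capacity.

A void step draws a firm that has already rejected somebody. So the positions are all filled exactly at step $\sigma$, and the matching is then $\mu_W$. At the end of this step we cut the capacity of $h$ to $q-1$, so that it rejects its worst worker. We continue, now with one free worker, and stop after step $\tau$. The first $q+1$ draws of each firm $g\ne h$ are not void.

Finally, we complete all lists and scores independently and uniformly. By the principle of deferred decisions, the result is distributed as the random market. Stability always refers to this market, with all quotas equal to $q$.

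\step{(2) Stable matchings along the process.}
For $\sigma\le t<\tau$ we maintain a stable matching $\lambda_t$ and a \textbf{path} $h=g_0\to\dots\to g_k$ of distinct firms, formed by arrows of $\lambda_t$. With $v_i=v_{\lambda_t}(g_i)$, the following holds after step $t$:
\begin{quote}
The tentative assignment is obtained from $\lambda_t$ by moving $v_i$ to $g_{i+1}$ for $i<k$ and setting $v_k$ free. Every firm $g$ to which $v_k$ has applied after $g_k$ has $x_{gv_k}>c_g(\lambda_t)$.
\end{quote}
Start with $\lambda_\sigma=\mu_W$ and $k=0$. Let step $t+1$ draw $g$. There are three cases.

\textbf{Case (2.1):} The step is void or $Y_{t+1}>c_g(\lambda_t)$. Then $v_k$ stays free, and we keep the matching and the path.

\textbf{Case (2.2):} Otherwise $g_k\to g$. If $g$ is off the path, it accepts $v_k$ and rejects $v_{\lambda_t}(g)$. We keep the matching and \textbf{extend} the path by $g$.

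\textbf{Case (2.3):} If instead $g=g_j$, then $j<k$ and $g_j,\dots,g_k$ is a rotation. Eliminate it to obtain $\lambda_{t+1}$. If $j=0$, then $h$ rejects the worst worker of $\lambda_{t+1}(h)$, and the new path is $h$ alone. If $j\geq1$, then $g_j$ rejects the worst worker of $\lambda_{t+1}(g_j)\cup\{v_{j-1}\}$. The new path ends at $g_{j-1}$ if that worker is $v_{j-1}$, and at $g_j$ otherwise. The retained arrows remain valid, because cutoffs only fall and $\lambda_{t+1}$ agrees with $\lambda_t$ on $g_0,\dots,g_{j-1}$.

Each case preserves the displayed property. The construction also shows the following.
\begin{enumerate}
\item[(P1)] All members of $A_g(\lambda_t)$ have applied to $g$ by step $t$. In particular, the scores in $\lambda_t(g)$ are marks of $g$.
\item[(P2)] Every worker rejected by $h$ by the end of step $t$ has score at least $c_h(\lambda_t)$ at $h$.
\item[(P3)] A firm leaves the path only when a rotation containing it is eliminated.
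\end{enumerate}
Put $\lambda=\lambda_{\tau-1}$. From now on, the rotations are those eliminated between $\mu_W$ and $\lambda$. The firm $G_\tau$ is drawn exactly $q$ times before step $\tau$, so by (P1) it is underdemanded at $\lambda$. By Lemma~\ref{under},
\begin{equation}\label{below}
c(\nu)\le c(\lambda).
\end{equation}

\step{(3) Basic estimates.}
Let $\ell=\lceil\ln^2n\rceil$, $T=n\ell$, $D=64\ell^3$, $a=\lceil n^{2/3}\rceil$ and $K=2a\ell^2$. We claim that, outside a negligible event:
\begin{enumerate}
\item[(E1)] $\tau\le T$, and each firm is drawn at most $2\ell$ times.
\item[(E2)] Each worker makes at most $D$ draws, and at most $2\ell D$ steps are void.
\item[(E3)] The path never has more than $K$ firms, and there are at most $2\ell K$ rotations.
\end{enumerate}

Item (E1) follows from Chernoff's bound. So does the following fact: if each of $T$ steps has some property with conditional probability at most $p$, and $Tp\ge\ell$, then it is negligible that more than $2Tp$ steps have it.

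For (E2), call a mark small if it is at most $1/(8\ell)$. We may assume that at most $n/4$ of the first $T$ marks are small. A held worker is displaced only when her firm is drawn or its capacity is cut. So we may also assume that each worker has at most $2\ell+2$ spells of being free.

Consider a free worker who has made at most $D$ draws, at a time when at most $n/4$ marks have been small. At least $n/2$ firms other than $h$ have no small mark and have not been drawn by her. Drawing one of them with a small mark ends her spell, and this has probability at least $1/(16\ell)$. Under these conditions, a given spell begins with $16\ell^2$ failures with probability at most $e^{-\ell}$. Since $16\ell^2(2\ell+2)\le D$, a union bound shows that it is negligible that some worker makes more than $D$ draws. Until that happens, a step is void with probability at most $D/n$. This proves (E2).

For (E3), we may assume that at most $2a$ of the first $T$ marks are at most $a/T$. Suppose that this bound and the bound $D$ hold so far, and that the path has more than $4a$ firms. By (P1), at least $2a-D\ge a$ of its first $4a$ firms have cutoff above $a/T$ and have not been drawn by the free worker. So the next step shortens the path to at most $4a$ firms with probability at least
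\[
\frac an\cdot\frac aT\ge\frac1{a\ell}.
\]
From any given time, $a\ell^2$ consecutive failures have probability at most $e^{-\ell}$. The path gains at most one firm per step, so it is negligible that it ever has more than $4a+a\ell^2\le K$ firms. Until that happens, a step closes a rotation with probability at most $K/n$. This proves (E3).

\step{(4) The values of $r(\lambda)$ and $m(\lambda)$.}
By step $\sigma$, the number of applications made by each worker equals her rank at $\mu_W$. By step $\tau-1$ it equals her rank at $\lambda$, except that $v_0,\dots,v_k$ have each made at most $D$ more. Hence, outside a negligible event,
\begin{equation}\label{ranks}
qn\,r(\mu_W)=\sigma+\Ot(1),\qquad qn\,r(\lambda)=\tau+\Ot(n^{2/3}).
\end{equation}

For $0\le s\le t$ and $1\le t\le T$, let $V(s,t)$ count the steps in $(s,t]$ whose mark is among the $q$ smallest that their firm receives in the first $t$ steps. By exchangeability, $\E V(s,t)=(1-s/t)\E V(0,t)$. Changing one pair $(G_i,Y_i)$ changes $V(s,t)$ by at most $2$. The bounded differences inequality (McDiarmid, 1989) gives
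\[
\Pr\big(|V(s,t)-\E V(s,t)|>\sqrt{T\ell}\,\big)\le2e^{-\ell/2}.
\]
So, outside a negligible event, $V(s,t)=(1-s/t)V(0,t)+\Ot(\sqrt n)$ for all $s$ and $t$ simultaneously.

If $g$ is off the final path and has no void draw, then $\lambda(g)$ consists of the workers with its $q$ smallest marks before step $\tau$. Such a worker belongs to $\mu_W(g)$ exactly when she applied by step $\sigma$. There are only $\Ot(n^{2/3})$ other firms, and $V(0,\tau-1)=qn$. Thus, outside a negligible event,
\begin{equation}\label{share}
m(\lambda)=\frac{V(\sigma,\tau-1)}{qn}+\Ot(n^{-1/3})=1-\frac\sigma\tau+\Ot(n^{-1/3}).
\end{equation}

\step{(5) The matching $\nu$ is close to $\lambda$.}
We show that the two matchings have the same cutoff at $h$, and then use symmetry to reach almost all other firms. We claim that
\begin{equation}\label{root}
c_h(\nu)=c_h(\lambda).
\end{equation}
By \eqref{below} and Lemma~\ref{under}, it suffices to show that a stable $\mu$ with $c_h(\mu)<c_h(\lambda)$ has no underdemanded firm.

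Suppose that some worker is rejected by her $\mu$-partner $g$ before step $\tau$, and take the first such rejection. All applicants to $g$ so far belong to $A_g(\mu)$. If $g\ne h$, then $q$ of them are better than the rejected worker, contradicting $\mu(g)=C_g(A_g(\mu))$. If $g=h$, her score is at least $c_h(\lambda)>c_h(\mu)$ by (P2), again a contradiction.

Hence everyone who applies to a firm $g$ by step $\tau$ belongs to $A_g(\mu)$. This gives $|A_g(\mu)|\ge q+1$ for $g\ne h$. Also $v_\lambda(h)\in A_h(\mu)\setminus\mu(h)$. This proves \eqref{root}.

For a stable $\mu$, let $z_g(\mu)$ be the number of distinct values $c_g(\mu')$, $\mu'\in S(P)$, that exceed $c_g(\mu)$. By Lemma~\ref{rotation}, eliminating a rotation skips no such value. So $z_g(\lambda)$ is the number of rotations containing $g$.

Call a step $t$ with $\sigma<t<\tau$ a \textbf{record} of $g$ if $G_t=g$ and $Y_t$ is below the $q$-th smallest earlier mark of $g$. Let $Z_g$ be the number of records of $g$. This number is defined from the sequence $(G_t,Y_t)$ without reference to $h$, so $\E Z_g$ is the same for all $g$. Likewise, $z_g(\nu)$ is defined from the market without reference to $h$, so $\E z_g(\nu)$ is the same for all $g$.

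If $h$ has no void draw, then $c_h(\lambda_t)$ is its $q$-th smallest mark up to step $t$, by (P1) and (P2). In that case every rotation containing $h$ is closed by a record of $h$, so $z_h(\lambda)\le Z_h$. Under (E1) and (E2), at most $2\ell D$ steps are made by workers who have already drawn $h$. Each such step draws $h$ with probability $1/n$, so $h$ has a void draw with probability $\Ot(1/n)$. Since $z_h(\lambda)\le2\ell$ under (E1), equation \eqref{root} gives $\E z_h(\nu)\le\E Z_h+\Ot(1/n)$. By the two symmetries,
\begin{equation}\label{sym}
\E\sum_g z_g(\nu)\le\E\sum_g Z_g+\Ot(1).
\end{equation}

By (P1), a record $t$ of $g$ has $Y_t<c_g(\lambda_{t-1})$. So it is void, or extends the path, or closes a rotation. By (P3), there are at most $\sum_gz_g(\lambda)+K$ extensions. Outside a negligible event, therefore,
\[
\sum_gZ_g\le\sum_gz_g(\lambda)+K+2\ell K+2\ell D .
\]
Together with \eqref{sym}, this gives $\E\sum_g\big(z_g(\nu)-z_g(\lambda)\big)=\Ot(n^{2/3})$. By \eqref{below}, each term is nonnegative, and it is at least $1$ when the two cutoffs differ. Thus
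\begin{equation}\label{close}
\E|H|=\Ot(n^{2/3}),\qquad\text{where } H=\{g:c_g(\nu)\ne c_g(\lambda)\}.
\end{equation}

We also need a bound on the ranks at $\nu$. Consider the event that some stable matching has cutoff $c_g(\nu)$ at $g$ and gives every worker rank at most $D$. It depends only on the market. For $g=h$ its failure is negligible, by \eqref{root} and (E2), and by symmetry the same is true for every $g$. When all $n$ events hold, the meet of the $n$ matchings has ranks at most $D$ and cutoffs at most $c(\nu)$. So, outside a negligible event, \emph{every rank at $\nu$ is at most $D$}.

\step{(6) No implementing rule is much better than $\lambda$.}
We construct a set $B$ of firms with $\E|B|=\Ot(n^{5/6})$ such that
\begin{equation}\label{lower}
c_g(\psi(P))\le c_g(\lambda)\quad\text{for every implementing $\psi$ and every $g\notin B$.}
\end{equation}
If one of (E1) to (E3) fails, take $B=F$. Otherwise let $f=G_\tau$, $w=v_\lambda(f)$ and $\delta=n^{-1/6}$. Let $B_0$ consist of the firms drawn by $w$, which include $f$, and of the firms that receive two marks within $\delta$ of each other in the first $T$ steps. The expected number of these firms is at most
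\[
D+\binom T2\frac{2\delta}{n}=\Ot(n^{5/6}).
\]

Condition on the sequence $(G_t,Y_t)$. It determines $w$, $B_0$ and the rotations, while the scores $x_{gw}$ with $g\notin B_0$ remain independent and uniform. Call a rotation leading from $\lambda'$ to $\lambda''$ \textbf{forced} if one of its firms $g\notin B_0$ satisfies
\begin{equation}\label{forced}
c_g(\lambda'')<x_{gw}<c_g(\lambda').
\end{equation}
By (P1), this interval has length at least $\delta$. A rotation with $b$ firms outside $B_0$ is thus unforced with probability at most $e^{-\delta b}$, and $be^{-\delta b}\le1/\delta$. Let $B$ be $B_0$ together with all firms of unforced rotations. By (E3), the conditional expectation of $|B\setminus B_0|$ is at most $2\ell K/\delta=\Ot(n^{5/6})$.

Now let $\psi$ be implementing and $\mu=\psi(P)$. Take a forced rotation and a firm $g$ as in \eqref{forced}. Since $f$ is underdemanded at $\lambda$ and $g\ne f$, Lemma~\ref{under}(a) gives $\eta\in S(P^w)$ with
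\[
c_g(\eta)=c_g(\lambda)\le c_g(\lambda'')<x_{gw}.
\]
Lemma~\ref{constraint} yields $c_g(\mu)<x_{gw}<c_g(\lambda')$. By Lemma~\ref{rotation}, $c_{g'}(\mu)\le c_{g'}(\lambda'')$ at \emph{every} firm $g'$ of the rotation.

For a firm outside $B$, apply this to the last rotation containing it. If there is none, its cutoff at $\lambda$ is its cutoff at $\mu_W$, which is the largest possible. This proves \eqref{lower}.

\step{(7) Conclusion.}
Let $\mu$ be either $\lambda$ or the outcome at $P$ of an implementing rule. If a worker strictly prefers $g=\mu(v)$ to $\nu(v)$, then $c_g(\nu)<x_{gv}\le c_g(\mu)$, so $g\in B\cup H$. Hence at most $q|B\cup H|$ workers strictly prefer $\mu$ to $\nu$. With \eqref{close} and part (6), this proves the last assertion of the theorem.

Outside a negligible event, each of these workers gains at most $D$ ranks. So
\[
r(\nu)-r(\mu)\le D|B\cup H|/n,\qquad m(\nu)-m(\mu)\le|B\cup H|/n.
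\]
On the other hand, $r_{\min}$ and $r(\lambda)$ are at most $r(\nu)$, by Theorem~\ref{rule} and \eqref{below}, and the same holds for $m$. Using \eqref{ranks} and \eqref{share}, for both choices of $(r,m)$ we obtain
\[
\E\left|qr-\frac{\tau_{q+1}}n\right|=\Ot(n^{-1/6}),\qquad
\E\left|m-\frac{\tau_{q+1}-\tau_q}{\tau_{q+1}}\right|=\Ot(n^{-1/6}).
\]
Item (i) follows from \eqref{mean} and \eqref{ranks}, and item (ii) from \eqref{law}. By \eqref{law} again, $(\tau_{q+1}-\tau_q)/(n\ln\ln n)\to1$ and $\tau_{q+1}/(n\ln n)\to1$ in probability. This gives (iii).
\end{proof}

\section{Concluding Remarks}\label{conclusion}

In balanced uniform markets with a fixed quota, the loss of sincere workers from Nash implementation is unbounded, but it grows only like $(\ln\ln n)/q$ ranks. The leave-one-out rule is optimal up to $o(1)$ in expected average rank, even against a designer who chooses the implementing rule after seeing the profile.

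The lower bound uses two requirements. First, the rule must be stable for the reports. The Boston mechanism also implements the stable correspondence (Ergin and S\"onmez, 2006), but it is not a stable rule and our bound does not cover it. Second, implementation must hold at every true profile, as it does in Juarez et al.\ (2023).

We leave open the price when implementation is required only with high probability, and the price in unbalanced markets or under correlated preferences.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ashlagi, I., Y. Kanoria and J. Leshno (2017): ``Unbalanced random matching markets: the stark effect of competition,'' \emph{Journal of Political Economy}, 125, 69--98.

Blum, Y., A. Roth and U. Rothblum (1997): ``Vacancy chains and equilibration in senior-level labor markets,'' \emph{Journal of Economic Theory}, 76, 362--411.

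Crawford, V. (1991): ``Comparative statics in matching markets,'' \emph{Journal of Economic Theory}, 54, 389--400.

Dubins, L. and D. Freedman (1981): ``Machiavelli and the Gale-Shapley algorithm,'' \emph{American Mathematical Monthly}, 88, 485--494.

Erd\H{o}s, P. and A. R\'enyi (1961): ``On a classical problem of probability theory,'' \emph{Publications of the Mathematical Institute of the Hungarian Academy of Sciences}, 6, 215--220.

Ergin, H. and T. S\"onmez (2006): ``Games of school choice under the Boston mechanism,'' \emph{Journal of Public Economics}, 90, 215--237.

Gale, D. and L. Shapley (1962): ``College admissions and the stability of marriage,'' \emph{American Mathematical Monthly}, 69, 9--15.

Gale, D. and M. Sotomayor (1985): ``Ms.\ Machiavelli and the stable matching problem,'' \emph{American Mathematical Monthly}, 92, 261--268.

Gonczarowski, Y., O. Heffetz and C. Thomas (2025): ``Strategyproofness-exposing descriptions of matching mechanisms,'' arXiv:2209.13148.

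Gusfield, D. (1987): ``Three fast algorithms for four problems in stable marriage,'' \emph{SIAM Journal on Computing}, 16, 111--128.

Haeringer, G. and F. Klijn (2009): ``Constrained school choice,'' \emph{Journal of Economic Theory}, 144, 1921--1947.

Irving, R. and P. Leather (1986): ``The complexity of counting stable marriages,'' \emph{SIAM Journal on Computing}, 15, 655--667.

Juarez, N., P. B. Manasero and J. Oviedo (2023): ``Nash implementation in a many-to-one matching market,'' arXiv:2305.13956.

Knuth, D. (1976): \emph{Mariages stables et leurs relations avec d'autres probl\`emes combinatoires}, Presses de l'Universit\'e de Montr\'eal.

Knuth, D., R. Motwani and B. Pittel (1990): ``Stable husbands,'' \emph{Random Structures and Algorithms}, 1, 1--14.

Kupfer, R. (2026): ``One strategic woman: sharp ranks and a persistent core,'' arXiv:2611.06175.

McDiarmid, C. (1989): ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, Cambridge University Press, 148--188.

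Newman, D. and L. Shepp (1960): ``The double Dixie cup problem,'' \emph{American Mathematical Monthly}, 67, 58--61.

Ortega, J. (2026): ``Asymptotic equivalence of immediate and deferred acceptance,'' arXiv:2607.24970.

Ortega, J., G. Ziegler, R. P. Arribillaga and G. Zhao (2026): ``The distribution of envy in matching markets,'' arXiv:2603.23385.

P\'apai, S. (2026): ``Singleton-attainability and transparent access in matching,'' arXiv:2609.27293.

Pittel, B. (1989): ``The average number of stable matchings,'' \emph{SIAM Journal on Discrete Mathematics}, 2, 530--549.

Roth, A. (1984): ``Misrepresentation and stability in the marriage problem,'' \emph{Journal of Economic Theory}, 34, 383--387.

Roth, A. and M. Sotomayor (1990): \emph{Two-Sided Matching: A Study in Game-Theoretic Modeling and Analysis}, Cambridge University Press.

Sotomayor, M. (2008): ``The stability of the equilibrium outcomes in the admission games induced by stable matching rules,'' \emph{International Journal of Game Theory}, 36, 621--640.

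Tang, Q. and J. Yu (2014): ``A new perspective on Kesten's school choice with consent idea,'' \emph{Journal of Economic Theory}, 154, 543--561.

Wilson, L. (1972): ``An analysis of the stable marriage assignment algorithm,'' \emph{BIT}, 12, 569--575.

\endgroup
\end{document}
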